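\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbf R}
\newcommand{\M}{\mathcal M_q}

\begin{document}
\title{Approximate Periodic Solutions of a Parabolic Equation and Identification of Its Potential: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
L.~Lei proved that a linear parabolic equation with a time-dependent potential has exactly one solution whose first $K$ Fourier modes have given initial values and whose other modes are periodic, provided $K$ is large. Lei also proved that, with the potential confined to a closed ball of $L^\infty(0,T;L^q(\Omega))$, the least-squares fit of such solutions to data on a subdomain has a minimizer. We give short proofs of both theorems, for Lipschitz leading coefficients and $q>\max\{1,n/2\}$. They rest on one explicit diagonal operator, which solves the equation without the potential. Its smallness in a weighted norm gives the first theorem. Its compactness gives the second, in combination with the unique continuation theorem that the original proof also quotes.

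\medskip
\noindent{\bf Key words.} Approximate periodic solution, parabolic equation, parameter identification, contraction principle, unique continuation.

\medskip
\noindent{\bf AMS subject classification.} 35K20, 35B10, 35R30, 49J20.

\section{Introduction}

Fix $T>0$, a bounded domain $\Omega\subset\R^n$ of class $C^2$, and a nonempty subdomain $\omega\subset\Omega$. Put $Q=\Omega\times(0,T)$ and $Q^\omega=\omega\times(0,T)$. We study the equation
\begin{equation}\label{eq}
u_t+L_0u+e(x,t)u=f(x,t)\ \text{ in }Q,\qquad u=0\ \text{ on }\partial\Omega\times(0,T),
\end{equation}
where, with $D_i=\partial/\partial x_i$ and summation over repeated indices,
\[
L_0u=-D_j(a^{ij}(x)D_iu)+b^i(x)D_iu-D_i(b^i(x)u)+c(x)u .
\]
All functions are real, and the standing hypotheses are the following.

\medskip
\noindent(I) The functions $a^{ij}=a^{ji}$ are Lipschitz on $\overline\Omega$, and $\lambda^*|\xi|^2\le a^{ij}\xi_i\xi_j\le|\xi|^2/\lambda^*$ for some $\lambda^*>0$ and all $\xi\in\R^n$.

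\smallskip
\noindent(II) The $b^i$ are Lipschitz on $\overline\Omega$, $c\in L^\infty(\Omega)$, $f\in L^2(Q)$, and $e$ lies in
\[
\M=\{e:\ \|e\|_{L^\infty(0,T;L^q(\Omega))}\le M\},\qquad \max\{1,n/2\}<q\le\infty .
\]
For $q=\infty$ the space is understood to be $L^\infty(Q)$.

\medskip
Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of $L^2(\Omega)$. The form of $L_0$ on $H^1_0(\Omega)$,
\[
B(v,\phi)=\int_\Omega\big(a^{ij}D_iv\,D_j\phi+(c-D_ib^i)v\phi\big)\,dx ,
\]
is symmetric. So $L^2(\Omega)$ has an orthonormal basis of Dirichlet eigenfunctions $X_j$ of $L_0$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots\to\infty$. We write $u_j(t)=\int_\Omega u(x,t)X_j(x)\,dx$ for the $j$-th mode of a function $u$. A \emph{weak solution} of \eqref{eq} is an element $u$ of
\[
E=C([0,T];L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega))
\]
such that
\begin{equation}\label{weak}
(u,\varphi)\Big|_0^t+\int_0^t\big[-(u,\varphi_\tau)+B(u,\varphi)\big]\,d\tau=\int_0^t\!\!\int_\Omega(f-eu)\varphi\,dx\,d\tau
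\end{equation}
for all $t\in[0,T]$ and all $\varphi\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;H_0^1(\Omega))$.

Since no sign is imposed on $L_0+e$, equation \eqref{eq} need not have a solution with $u(\cdot,0)=u(\cdot,T)$. Lei \cite{Lei} proposed to exempt finitely many modes from this condition.

\begin{definition}[\cite{Lei}]
Let $K\ge0$ be an integer. A weak solution $u$ of \eqref{eq} is \emph{$K$-approximate periodic} if $u_j(0)=u_j(T)$ for all $j>K$. For $a\in\R^K$, let $U_K(e,a)$ be the set of such solutions with $u_j(0)=a_j$ for $j\le K$.
\end{definition}

The first theorem concerns the direct problem.

\begin{theorem}\label{direct}
Assume {\rm(I)} and {\rm(II)}. There are an integer $K_0\ge0$ and a constant $C$, depending only on $L_0,M,\Omega,q,T$, with the following property. For all $K\ge K_0$, $e\in\M$ and $a\in\R^K$, the set $U_K(e,a)$ has exactly one element $u=u(e,a)$, and
\begin{equation}\label{energy}
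\sup_{0\le t\le T}\|u(\cdot,t)\|^2+\int_0^T\|\nabla u(\cdot,t)\|^2dt\le C\Big(|a|^2+\int_Qf^2\,dx\,dt\Big).
\end{equation}
\end{theorem}

For the inverse problem, fix an observation $\widetilde u\in L^2(Q^\omega)$ and set
\[
J(u)=\int_{Q^\omega}|u-\widetilde u|^2\,dx\,dt .
\]
\emph{Problem $(P)$} asks to minimize $J(u(e,a))$ over $(e,a)\in\M\times\R^K$. Note that $a$ is neither bounded nor penalized.

\begin{theorem}\label{inverse}
Assume {\rm(I)} and {\rm(II)}, and let $K\ge K_0$. Then Problem $(P)$ has a solution $(e^*,a^*)\in\M\times\R^K$.
\end{theorem}

The restriction $K\ge K_0$ can be dropped as long as some approximate periodic solution exists.

\begin{theorem}\label{anyk}
Assume {\rm(I)} and {\rm(II)}. Let $k\ge0$ be an integer, and let $\mathcal U_k$ be the union of the sets $U_k(e,a)$ over $(e,a)\in\M\times\R^k$. If $\mathcal U_k$ is nonempty, then $J$ attains its infimum on $\mathcal U_k$.
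\end{theorem}

If the potential is known, the minimizer is unique.

\begin{theorem}\label{unique}
Assume {\rm(I)} and {\rm(II)}, and fix $K\ge K_0$ and $e\in\M$. Then $a\mapsto J(u(e,a))$ has exactly one minimizer in $\R^K$.
\end{theorem}

These results are due to Lei. For $q>(n+2)/2$ they are Theorems 1.2 and 1.3, Corollary 1.4 and Theorem 1.5 of \cite{Lei}; we use the numbering of the arXiv version. In that range $K_0$ and $C$ can be taken independent of $q$, because $\M$ lies in the ball of radius $M\max\{1,|\Omega|\}$ for the exponent $(n+2)/2$. The dependence on $T$, implicit in that version, is unavoidable (Example \ref{ex}). Approximate periodic solutions were also used for optimal control in \cite{LW} and for stabilization in \cite{Lei2}, where Theorem \ref{direct} is quoted from \cite{Lei}.

What we contribute is the proof. The argument of \cite{Lei}, the only earlier one we know, applies Gronwall estimates to the period map of each Galerkin system, passes to the limit by equicontinuity and a diagonal extraction, and proves uniqueness separately. For Problem $(P)$ it needs a second extraction, a higher-order estimate for $t^{2/3}u$, and a separate analysis near $t=0$. We replace all these steps by the single equation
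\[
u=h_a+G_K(f-eu),
\]
in which $h_a$ is explicit and $G_K$ solves uncoupled scalar differential equations that do not involve $e$. One scalar inequality shows that $G_K$ is both small and compact. No existence or regularity theorem for parabolic equations is assumed.

Several ingredients are borrowed. Exponential weights that produce a contraction go back to Bielecki \cite{B}. Estimating a solution operator mode by mode in a weighted $L^2$ space is familiar from the Lyapunov--Perron construction of inertial manifolds \cite{Mi,Z}. Lemma \ref{pot} is a standard embedding, which takes the place of \cite[Claim 2.2]{Lei}. The device of normalizing an unbounded minimizing sequence and invoking unique continuation is that of \cite[Claim 3.3]{Lei}. As in that paper, unique continuation is quoted from the literature. It is our only input beyond textbook analysis, and Theorem \ref{direct} does not use it.

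Section 2 proves Theorem \ref{direct}, and Section 3 proves the other three theorems.

\section{Existence and uniqueness of approximate periodic solutions}

Add $\kappa=1+\|c-D_ib^i\|_{L^\infty(\Omega)}$ to $c$ and subtract it from $e$. This changes neither the equation nor the $X_j$, and it gives
\[
\lambda_j\ge1,\qquad \sum_j\lambda_j(v,X_j)^2=B(v,v)\asymp\|v\|_{H^1(\Omega)}^2\quad(v\in H_0^1(\Omega)).
\]
We keep the name $\M$ for the translated ball. It is bounded by $M+\kappa|\Omega|^{1/q}$, and it is weak-star sequentially compact in $L^\infty(0,T;L^q(\Omega))$, the dual of the separable space $L^1(0,T;L^{q'}(\Omega))$. Here $1/q+1/q'=1$.

Let $|\cdot|_T$ be the norm of $L^2(0,T)$. For $s\in\R$, let $Y_s$ be the Hilbert space of formal series $u=\sum_ju_j(t)X_j$ with
\[
\|u\|_s^2=\sum_j\lambda_j^s\,|u_j|_T^2<\infty .
\]
These norms increase with $s$. We have $Y_0=L^2(Q)$ and $Y_1=L^2(0,T;H_0^1(\Omega))$, and $Y_{-s}$ is the dual of $Y_s$ under the $L^2(Q)$ pairing. On $E$ we use the norm $\|u\|_E^2=\sup_t\|u(\cdot,t)\|^2+\|u\|_1^2$. Finally, set
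\[
\sigma=\frac n{2q},\qquad\theta=\frac{1+\sigma}2,\qquad\text{so that}\quad 0\le\sigma<\theta<1 .
\]

\begin{lemma}\label{pot}
If $u,\varphi\in Y_\theta$, then $u\varphi\in L^1(0,T;L^{q'}(\Omega))$. There is $\Lambda=\Lambda(L_0,M,\Omega,q)>0$ such that
\[
\|eu\|_{-\theta}\le\Lambda\|u\|_\theta\qquad(e\in\M,\ u\in Y_\theta).
\]
\end{lemma}

\begin{proof}
The Gagliardo--Nirenberg inequality on $H_0^1(\Omega)$ reads $\|v\|_{L^{2q'}}\le C\|\nabla v\|^\sigma\|v\|^{1-\sigma}$. Given $v=\sum v_jX_j$, apply it to the part $v^{(l)}$ of the series in which $2^l\le\lambda_j<2^{l+1}$:
\[
\|v^{(l)}\|_{L^{2q'}}\le C\,2^{l\sigma/2}\|v^{(l)}\|\le C\,2^{-l(\theta-\sigma)/2}\Big(\sum_j\lambda_j^\theta v_j^2\Big)^{1/2}.
\]
Take $v=u(\cdot,t)$, sum over $l\ge0$, square and integrate in $t$. This gives $\|u\|_{L^2(0,T;L^{2q'})}\le C\|u\|_\theta$. By H\"older's inequality, $\|u\varphi\|_{L^1(0,T;L^{q'})}\le C^2\|u\|_\theta\|\varphi\|_\theta$. Hence $|\int_Qeu\varphi|\le\Lambda\|u\|_\theta\|\varphi\|_\theta$, which is the required bound by duality.
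\end{proof}

For $K\ge0$ and $g\in Y_{-\theta}$, define $G_Kg=\sum_jy_j(t)X_j$ by
\begin{equation}\label{modes}
y_j'+\lambda_jy_j=g_j,\qquad y_j(0)=0\ \ (j\le K),\qquad y_j(0)=y_j(T)\ \ (j>K).
\end{equation}
Since $\lambda_j>0$, variation of constants gives exactly one solution $y_j\in H^1(0,T)$ for each $j$. The next lemma is the core of the paper.

\begin{lemma}\label{green}
Let $K\ge0$ and $g\in Y_{-\theta}$.
\begin{itemize}
\item[\rm(a)] $G_Kg\in E$, and $\|G_Kg\|_E^2\le(5+1/T)\|g\|_{-\theta}^2$.
\item[\rm(b)] The operator $G_K:Y_{-\theta}\to Y_\theta$ is compact.
\item[\rm(c)] If $\gamma>0$ and $w(t)=\exp(-\gamma t)$, then
\[
\|wG_Kg\|_\theta\le\rho\,\|wg\|_{-\theta},\qquad\text{where}\quad\rho=\max\big\{\gamma^{\theta-1},\ \exp(\gamma T)\lambda_{K+1}^{\theta-1}\big\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $z\in H^1(0,T)$ and $\mu>0$ we have $\int_0^T(z'+\mu z)z\,dt=\frac12(z(T)^2-z(0)^2)+\mu|z|_T^2$. Therefore
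\begin{equation}\label{scalar}
\mu|z|_T\le|z'+\mu z|_T\qquad\text{whenever }|z(0)|\le|z(T)| .
\end{equation}
Both boundary conditions in \eqref{modes} meet this requirement, so for every $j$
\begin{equation}\label{basic}
\lambda_j|y_j|_T\le|g_j|_T,\qquad|y_j'|_T\le2|g_j|_T .
\end{equation}

(a) Since $\max_ty_j^2\le T^{-1}|y_j|_T^2+2|y_j|_T|y_j'|_T$ and $\lambda_j\ge1$, the bounds \eqref{basic} give
\[
\max_ty_j(t)^2+\lambda_j|y_j|_T^2\le(5+1/T)\,\lambda_j^{-\theta}|g_j|_T^2 .
\]
Summing over $j$ shows that $\sum y_jX_j$ converges in $E$ and obeys the stated bound.

(b) By \eqref{basic} and the compactness of $H^1(0,T)\subset L^2(0,T)$, each map $g_j\mapsto y_j$ is compact on $L^2(0,T)$. So the truncation of $G_K$ to the first $N$ modes is compact. By \eqref{basic} again, the remainder has norm at most $\lambda_{N+1}^{\theta-1}$ from $Y_{-\theta}$ to $Y_\theta$, and this tends to $0$.

(c) For $j\le K$, apply \eqref{scalar} to $z=wy_j$ and $\mu=\lambda_j+\gamma$. This gives
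\[
\lambda_j^\theta|wy_j|_T\le\frac{\lambda_j^\theta}{\lambda_j+\gamma}|wg_j|_T\le\gamma^{\theta-1}|wg_j|_T .
\]
For $j>K$, use \eqref{basic} and $\exp(-\gamma T)\le w\le1$ to get
\[
\lambda_j^\theta|wy_j|_T\le\lambda_j^{\theta-1}|g_j|_T\le\exp(\gamma T)\lambda_{K+1}^{\theta-1}|wg_j|_T .
\]
Square these inequalities, divide by $\lambda_j^\theta$, and sum over $j$.
\end{proof}

The initial values $a\in\R^K$ are carried by $h_a=\sum_{j\le K}a_j\exp(-\lambda_jt)X_j$. Direct computation gives $\|h_a\|_1\le|a|$ and $\|h_a\|_E\le2|a|$.

\begin{lemma}\label{equiv}
Let $K\ge0$, $e\in\M$ and $a\in\R^K$. Then $u\in U_K(e,a)$ if and only if $u\in Y_\theta$ and
\begin{equation}\label{fix}
u=h_a+G_K(f-eu).
\end{equation}
\end{lemma}

\begin{proof}
For $u\in Y_\theta$ we have $f-eu\in Y_{-\theta}$ by Lemma \ref{pot}. Equation \eqref{fix} then says precisely that
\begin{equation}\label{ode}
u_j'+\lambda_ju_j=(f-eu)_j\quad\text{for all }j,
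\end{equation}
with $u_j(0)=a_j$ for $j\le K$ and $u_j(0)=u_j(T)$ for $j>K$. A weak solution lies in $E\subset Y_\theta$ and satisfies \eqref{ode}: take $\varphi=X_j$ in \eqref{weak}.

Conversely, \eqref{fix} implies $u\in E$ by Lemma \ref{green}(a). Given a test function $\varphi$, multiply \eqref{ode} by $\varphi_j$, integrate by parts and sum over $j\le N$. This is \eqref{weak} for $\sum_{j\le N}\varphi_jX_j$. These sums converge to $\varphi$ in $H^1(0,T;L^2(\Omega))\cap Y_1$, and each term of \eqref{weak} is continuous on that space. So \eqref{weak} holds for $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{direct}]
Choose first $\gamma$ and then $K_0$ so that
\[
\gamma^{1-\theta}=2\Lambda,\qquad\lambda_{K_0+1}^{1-\theta}\ge2\Lambda\exp(\gamma T).
\]
For $K\ge K_0$ we have $\rho\le1/(2\Lambda)$ in Lemma \ref{green}(c). With Lemma \ref{pot} this gives
\[
\|wG_K(eu)\|_\theta\le\frac1{2\Lambda}\|e\,wu\|_{-\theta}\le\frac12\|wu\|_\theta .
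\]
Thus the right side of \eqref{fix} is a contraction of $Y_\theta$ in the equivalent norm $u\mapsto\|wu\|_\theta$. By Lemma \ref{equiv}, its fixed point $u$ is the only element of $U_K(e,a)$. Moreover,
\[
\exp(-\gamma T)\|u\|_\theta\le\|wu\|_\theta\le2\|w(h_a+G_Kf)\|_\theta\le2|a|+\Lambda^{-1}\|f\|_0 .
\]
Finally, \eqref{fix} and Lemma \ref{green}(a) give
\[
\|u\|_E\le2|a|+(5+1/T)^{1/2}\big(\|f\|_0+\Lambda\|u\|_\theta\big).
\]
The last two estimates yield \eqref{energy}, with $C$ independent of $K$ and $e$.
\end{proof}

\section{Existence of a solution to $(P)$}

We use the following known theorem.

\begin{theorem}[Unique continuation \cite{KT}]\label{uc}
Let $a^{ij}$ satisfy {\rm(I)}, and let $V\in L^\infty(0,T;L^q(\Omega))$ with $q>\max\{1,n/2\}$. If $v\in E$ is a weak solution of $v_t-D_j(a^{ij}D_iv)+Vv=0$ in $Q$ and $v=0$ in $Q^\omega$, then $v=0$ in $Q$.
\end{theorem}

For $q>(n+2)/2$ this is the property that \cite{Lei} quotes from Wang and Wang \cite{WW}. In the stated range it is the weak unique continuation property recorded by Koch and Tataru after Theorem 2 of \cite{KT}, with time reversed. They require $V$ to be locally small in a scale-invariant norm. One may use $L^\infty_tL^{n/2}_x$ if $n\ge3$, $L^{q'}_tL^q_x$ if $n=2$, and $L^2_tL^1_x$ if $n=1$. On parabolic cylinders of radius $r$ these norms are $O(r^{2-n/q})$, so the requirement is met. Their conclusion is that, for each $t\in(0,T)$, the largest open set on which $v(\cdot,t)$ vanishes is relatively closed in $\Omega$. That set contains $\omega$, so it equals $\Omega$. We shall take $V=c-D_ib^i+e$.

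The compactness we need is read off from \eqref{fix}, for any number of exempted modes.

\begin{lemma}\label{compact}
Let $k\ge0$, let $e_m\in\M$, and let $f_m\to f^*$ in $L^2(Q)$. Let $u^m$ be a $k$-approximate periodic solution of \eqref{eq} with data $(e_m,f_m)$, and suppose that $(u^m)$ is bounded in $Y_\theta$. Then a subsequence converges in $Y_\theta$ to a $k$-approximate periodic solution with data $(e^*,f^*)$, for some $e^*\in\M$.
\end{lemma}

\begin{proof}
By Lemma \ref{equiv}, $u^m=h_{a^m}+G_k(f_m-e_mu^m)$ for some $a^m\in\R^k$. The second summand stays in a compact subset of $Y_\theta$, by Lemmas \ref{pot} and \ref{green}(b). The first is therefore bounded, and it lies in a fixed finite-dimensional space. Along a subsequence, then, $h_{a^m}\to h_{a^*}$ and $u^m\to u^*$ in $Y_\theta$, and $e_m\to e^*\in\M$ weak-star. For each $\varphi\in Y_\theta$, Lemma \ref{pot} gives
\[
\int_Q(e_mu^m-e^*u^*)\varphi=\int_Qe_m(u^m-u^*)\varphi+\int_Q(e_m-e^*)\,u^*\varphi\longrightarrow0 .
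\]
Thus $e_mu^m\to e^*u^*$ weakly in $Y_{-\theta}$, and so $u^*=h_{a^*}+G_k(f^*-e^*u^*)$. Apply Lemma \ref{equiv} again.
\end{proof}

\begin{proof}[Proof of Theorems \ref{inverse} and \ref{anyk}]
By Theorem \ref{direct}, the former is the case $k=K$ of the latter. Let $(u^m)\subset\mathcal U_k$ be a minimizing sequence for $J$. It is bounded in $L^2(Q^\omega)$.

Suppose that $\mu_m=\|u^m\|_\theta\to\infty$ along a subsequence. Apply Lemma \ref{compact} to $u^m/\mu_m$, whose right-hand sides $f/\mu_m$ tend to $0$. The limit $v$ solves \eqref{eq} with right-hand side $0$ and some potential in $\M$. It satisfies $\|v\|_\theta=1$ and $v=0$ in $Q^\omega$, which contradicts Theorem \ref{uc}.

Hence $(u^m)$ is bounded in $Y_\theta$. By Lemma \ref{compact}, a subsequence converges in $Y_\theta$, and so in $L^2(Q)$, to some $u^*\in\mathcal U_k$. Then $J(u^*)=\inf_{\mathcal U_k}J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unique}]
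The map $a\mapsto u(e,a)|_{Q^\omega}$ is affine. It is injective: if $u(e,a)-u(e,a')$ vanishes in $Q^\omega$, then it vanishes in $Q$ by Theorem \ref{uc}, and so $a=a'$. Its image is a finite-dimensional affine subspace of $L^2(Q^\omega)$, and such a subspace has exactly one point nearest to $\widetilde u$.
\end{proof}

We close with an example, not needed for the proofs, showing that $C$ and $K_0$ must depend on $T$.

\begin{example}\label{ex}
Let $\Omega=(0,\pi)$, $L_0=-d^2/dx^2$ and $f=0$. For $e=-2$ and $K\ge1$, the solution $u=\exp(t)\sin x$ forces $C\ge\exp(2T)$ in \eqref{energy}.

Next let $e=-2$ for $x<\pi/2$ and $e=-3$ for $x>\pi/2$. The operator $A=L_0+e$ has a first eigenvalue $-\mu\le-1$, with a normalized eigenfunction $\phi>0$. Let $\Pi$ be the orthogonal projection onto the modes $j>K$. Since $\phi''$ jumps at $\pi/2$, the function $\phi$ is not a finite sine sum, so $\Pi\phi\ne0$. The operator $R(T)=\Pi\exp(-TA)\Pi$ is compact, self-adjoint, nonnegative and norm continuous in $T>0$, and
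\[
\|R(T)\|\ge\exp(\mu T)\|\Pi\phi\|^2\to\infty\qquad(T\to\infty).
\]
For all large $K$ we also have $\|R(1)\|<1$, because $\exp(-A)$ is compact. For each such $K$ there are therefore $T>1$ and $\psi\ne0$ with $R(T)\psi=\psi$. Then $\exp(-tA)\psi$ is a nonzero element of $U_K(e,0)$, so uniqueness fails for this $K$ and this $T$.
\end{example}

\end{document}
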